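\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\CN}{\mathcal{CN}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bV}{\bm{V}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bff}{\bm{f}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\Iopt}{I_{\mathrm{GMI,opt}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Short Proof of the Optimal GMI of Vectorized Generalized Nearest Neighbor Decoding}
\author{Claude}
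\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives a short proof of the theorem of Liu, Li, Pang, Wu, and Zhang on vectorized generalized nearest neighbor decoding for in-block memory channels. For an i.i.d.\ Gaussian codebook and an almost surely positive definite posterior covariance, that theorem expresses the supremum of the generalized mutual information (GMI) in closed form and exhibits a metric within $\varepsilon$ of it. We compare the posterior with a Gaussian law that has the same mean and whose covariance eigenvalues are clipped at the input power. One application of Jensen's inequality then bounds all metrics at once, and completing a square evaluates the near-optimal one. The proof uses no first-order conditions, no optimization over orthonormal bases, and no majorization. It also covers channels for which the near-optimal processing function is not square integrable.
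\end{abstract}

\section{Introduction}
Nearest neighbor decoding is the maximum-likelihood rule for the additive white Gaussian noise channel, and its simplicity keeps it in use on many other channels \cite{lapidoth1996}. There it is a mismatched decoder \cite{merhav1994,scarlett2020}, and its performance with an i.i.d.\ random codebook is measured by the generalized mutual information (GMI). It is therefore natural to enlarge the family of Euclidean metrics and to look for the member with the largest GMI.

The generalized nearest neighbor decoding rule (GNNDR) of Wang and Zhang \cite{wang2022} processes the output and scales the codeword, both as functions of the observation. For a scalar Gaussian input of power $P$, they found the best rule when the posterior variance lies in $(0,P)$. Kramer \cite[Sec.~I-D]{kramer2023} gave a simple derivation of the resulting rate by viewing the metric as a Gaussian model of the posterior, in the spirit of the variational bound of \cite{barber2003}, and he recorded the vector form of this rate as a lower bound on mutual information \cite[Eq.~(35)]{kramer2023}. Pang and Zhang \cite{pang2024} characterized the optimum for general scalar inputs by matching the moments of the posterior with those of a tilted input law.

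Moment matching, however, is not always possible. Tilting a Gaussian input by a squared distance cannot increase its variance in any direction, whereas the posterior variance may exceed $P$. Liu, Li, Pang, Wu, and Zhang \cite[Theorem~1]{liu2026} removed the variance restriction and solved the problem for the vectorized rule (Vec-GNNDR) on in-block memory (IBM) channels. Their proof, the only earlier one known to us, optimizes in turn the phases of the processing function, its moduli, the singular values of the scaling matrix, and its singular vectors. The last step rests on the Schur--Horn theorem, Karamata's inequality, and the convexity of an auxiliary function.

The present work replaces these four optimizations by one inequality. Its contributions are as follows:
\begin{itemize}
\item We prove both assertions of \cite[Theorem~1]{liu2026} under the original hypotheses, namely an i.i.d.\ Gaussian codebook and an almost surely positive definite posterior covariance. The key step is to replace the posterior by a Gaussian law with clipped covariance. This replacement cannot increase the mean of any Vec-GNNDR metric, and the relative entropy of that law from the input law is exactly the claimed optimum.
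\item We settle an integrability point. The near-optimal metric of \cite{liu2026} can violate the moment condition under which the GMI formula is derived there. We show that the supremum is the same over metrics satisfying this condition, and that the near-optimal metric achieves its stated rate whether or not it satisfies the condition.
\end{itemize}

The theorem and its truncated metric are due to \cite{liu2026}. Reading that metric as a Gaussian log-likelihood ratio follows \cite{kramer2023,pang2024}, and our use of Jensen's inequality is the elementary half of the Gibbs, or Donsker--Varadhan, variational formula \cite{donsker1975}. Comparison with a Gaussian surrogate having the \emph{same} second moments appears in the proof of \cite[Proposition~1]{kramer2023}. Passing to a less dispersed law is analogous to the duality between convex test functions and convex-order minorants in \cite{minorants2026,entropypower2026}. What we add is the choice of the clipped Gaussian as the comparison law for this problem. The proof invokes no result from these works.

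Section~\ref{sec:model} fixes the model. Section~\ref{sec:main} recalls the GMI, states and proves the theorem, and examines a phase noise example. Section~\ref{sec:conclusion} concludes. The appendix contains a coding argument that the proof of the theorem does not need.

\paragraph*{Notation}
Logarithms are natural. We write $\|\cdot\|_2$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $(\cdot)^H$ for the conjugate transpose, and $\preceq$ for the positive semidefinite order. The covariance of a complex random vector $\bZ$ is $\EE[(\bZ-\EE\bZ)(\bZ-\EE\bZ)^H]$. The circularly symmetric Gaussian law with mean $\bmu$ and covariance $\bSig$ is $\CN(\bmu,\bSig)$. Sums over $i$ run from $1$ to $B_x$.

\section{System Model}\label{sec:model}
An IBM channel acts independently and identically on successive blocks. In each block it takes an input $\bX\in\CC^{B_x}$ and gives the receiver an output $\bY$ and channel state information $\bV$. Only the joint law of $(\bX,\bY,\bV)$ will matter, so we leave the channel state implicit.

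A codebook of rate $R$ has $\lceil e^{LB_xR}\rceil$ codewords of $L$ blocks each. All blocks $\bx_l(m)$ are drawn independently from $\CN(\bm{0},P\bI_{B_x})$, with $P>0$, and we denote the density of this law by $p$. The Vec-GNNDR outputs
\begin{equation}\label{eq:rule}
\hat m=\arg\min_m\sum_{l=1}^L\big\|\bg(\by_l,\bv_l)-\bff(\by_l,\bv_l)\,\bx_l(m)\big\|_2^2 ,
\end{equation}
where the processing function $\bg$ and the scaling function $\bff$ are measurable, with values in $\CC^{B_x}$ and $\CC^{B_x\times B_x}$, respectively.

\section{GMI and Optimal Vec-GNNDR}\label{sec:main}

\subsection{GMI of Vec-GNNDR}
For a given observation $(\by,\bv)$, write the metric as $d(\bx)=\|\bg(\by,\bv)-\bff(\by,\bv)\bx\|_2^2$ and put
\begin{equation}\label{eq:J}
J(d)=-\EE[d(\bX)\mid\by,\bv]-\log\int p(\bx)\,e^{-d(\bx)}\,\mathrm{d}\bx .
\end{equation}
This is finite for almost every $(\by,\bv)$, because $\bX$ has a finite second moment. The GMI, in its standard dual form \cite{scarlett2020}, is
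\begin{equation}\label{eq:GMI}
I_{\mathrm{GMI},\bg,\bff}=\frac1{B_x}\sup_{\theta<0}\,\EE_{\bY,\bV}\big[J(-\theta d)\big],
\end{equation}
where $\theta$ ranges over the values for which the expectation exists in $[-\infty,\infty]$. In \cite{liu2026} the GMI is evaluated under the following condition. We call a pair that satisfies it \emph{admissible}.

\begin{assumption}\label{ass:moments}
The expectations of $\|\bg(\bY,\bV)\|_2^2$, $\|\bff(\bY,\bV)\|_F^2$, and $\|\bff(\bY,\bV)\bX\|_2^2$ are finite.
\end{assumption}

To match \eqref{eq:GMI} with the expression used there, let $\sigma_i$ be the singular values of $\bff$ and let $g_i$ be the coordinates of $\bg$ in the left singular basis. Since $p$ is unitarily invariant, the integral factors into scalar Gaussian integrals:
\[
\log\int p(\bx)\,e^{\theta d(\bx)}\,\mathrm{d}\bx
=\sum_i\left[\frac{\theta|g_i|^2}{1-\theta P\sigma_i^2}-\log(1-\theta P\sigma_i^2)\right].
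\]
For an admissible pair, these terms and $d(\bX)$ are all integrable, and taking their expectations separately turns \eqref{eq:GMI} into the formula of \cite[Proposition~1]{liu2026}. We will only need \eqref{eq:J} and \eqref{eq:GMI}.

\subsection{GMI-maximizing Vec-GNNDR}
Let $\bmu=\bmu(\by,\bv)$ and $\bSig=\bSig(\by,\bv)$ be the mean and covariance of $\bX$ given $(\by,\bv)$. From here on we usually omit the argument $(\by,\bv)$.

\begin{assumption}\label{ass:pd}
The posterior covariance $\bSig(\bY,\bV)$ is positive definite with probability one.
\end{assumption}

\begin{theorem}[{\cite[Theorem~1]{liu2026}}]\label{thm:main}
Let the channel and codebook of Section~\ref{sec:model} satisfy Assumption~\ref{ass:pd}. Write $\bSig=\bW\diag(\lambda_i)\bW^H$, with $\lambda_1\ge\dots\ge\lambda_{B_x}>0$ and $\bW$ unitary and measurable. Given $\varepsilon>0$, set
\[
[\lambda_i]_\varepsilon=
\begin{cases}
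\lambda_i,&\lambda_i<P,\\
P/(1+P\delta_\varepsilon),&\lambda_i\ge P,
\end{cases}
\]
where, for $\lambda_1\ge P$, $\delta_\varepsilon$ is the unique positive root of
\begin{equation}\label{eq:delta}
\log(1+P\delta)-\delta\lambda_1=-\varepsilon .
\end{equation}
Then:
\begin{itemize}
\item The supremum of $I_{\mathrm{GMI},\bg,\bff}$ over admissible pairs is
\begin{equation}\label{eq:Iopt}
\Iopt=\frac1{B_x}\,\EE_{\bY,\bV}\left[\sum_i\psi(\lambda_i)+\frac{\|\bmu\|_2^2}{P}\right]\in[0,\infty],
\qquad
\psi(t)=
\begin{cases}
\log\dfrac Pt-1+\dfrac tP,&0<t<P,\\[2mm]
0,&t\ge P.
\end{cases}
\end{equation}
\item The pair
\begin{equation}\label{eq:pair}
\bg^\varepsilon=\diag\left(\sqrt{\frac{P}{(P-[\lambda_i]_\varepsilon)[\lambda_i]_\varepsilon}}\right)\bW^H\bmu,
\qquad
\bff^\varepsilon=\diag\left(\sqrt{\frac{P-[\lambda_i]_\varepsilon}{P[\lambda_i]_\varepsilon}}\right)\bW^H
\end{equation}
has GMI \eqref{eq:GMI} at least $\Iopt-\varepsilon$, whether or not it is admissible.
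\end{itemize}
\end{theorem}

The root $\delta_\varepsilon$ exists and is unique because, for $\lambda_1\ge P$, the left side of \eqref{eq:delta} decreases strictly from $0$ to $-\infty$ on $[0,\infty)$.

\begin{proof}
Fix $(\by,\bv)$ and let $\Phi=\sum_i\psi(\lambda_i)+\|\bmu\|_2^2/P\ge0$. For positive numbers $\kappa_i$, let $q$ be the density of $\CN(\bmu,\bW\diag(\kappa_i)\bW^H)$. In the coordinates $\bm{z}=\bW^H\bx$ and $\bm{a}=\bW^H\bmu$,
\begin{equation}\label{eq:llr}
\log\frac{q(\bx)}{p(\bx)}=\sum_i\left[\log\frac P{\kappa_i}-\frac{|z_i-a_i|^2}{\kappa_i}+\frac{|z_i|^2}{P}\right].
\end{equation}
Hence every random vector $\bZ$ with mean $\bmu$ and covariance $\bW\diag(s_i)\bW^H$ satisfies
\begin{equation}\label{eq:mean}
\EE\log\frac{q(\bZ)}{p(\bZ)}
=\frac{\|\bmu\|_2^2}{P}+\sum_i\left[\log\frac P{\kappa_i}-s_i\left(\frac1{\kappa_i}-\frac1P\right)\right].
\end{equation}
We use this identity twice.

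\emph{Upper bound.} Take $\kappa_i=\min\{\lambda_i,P\}$ and $\bZ\sim q$. Then $s_i=\kappa_i$, and \eqref{eq:mean} equals $\Phi$. Under a law with mean $\bmu$ and covariance $\bm{C}$, the metric $d(\bx)=\|\bg-\bff\bx\|_2^2$ has expectation $\|\bg-\bff\bmu\|_2^2+\Tr(\bff\bm{C}\bff^H)$. The covariance of $\bZ$ is $\preceq\bSig$, so $\EE\,d(\bZ)\le\EE[d(\bX)\mid\by,\bv]$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\log\int p(\bx)\,e^{-d(\bx)}\,\mathrm{d}\bx
=\log\EE\left[e^{-d(\bZ)}\frac{p(\bZ)}{q(\bZ)}\right]
\ge-\EE\,d(\bZ)-\Phi
\ge-\EE[d(\bX)\mid\by,\bv]-\Phi .
\end{equation}
That is, $J(d)\le\Phi$. This applies also to $-\theta d$, which is the metric of the pair $(\sqrt{-\theta}\,\bg,\sqrt{-\theta}\,\bff)$. Averaging over $(\bY,\bV)$ gives $I_{\mathrm{GMI},\bg,\bff}\le\Iopt$.

\emph{Lower bound.} Now take $\kappa_i=[\lambda_i]_\varepsilon\in(0,P)$. Completing the square in the metric of \eqref{eq:pair} and comparing with \eqref{eq:llr}, we find
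\begin{equation}\label{eq:square}
d^\varepsilon(\bx)=\sum_i\left[\frac{|z_i-a_i|^2}{\kappa_i}-\frac{|z_i|^2}{P}+\frac{|a_i|^2}{P-\kappa_i}\right]
=-\log\frac{q(\bx)}{p(\bx)}+\text{const},
\end{equation}
where the constant does not depend on $\bx$. It cancels in \eqref{eq:J}, and $q$ integrates to one. Thus $J(d^\varepsilon)=\EE[\log(q(\bX)/p(\bX))\mid\by,\bv]$, which is \eqref{eq:mean} with $s_i=\lambda_i$. If $\lambda_i<P$, the $i$-th summand there is $\psi(\lambda_i)$. If $\lambda_i\ge P$, it is $\log(1+P\delta_\varepsilon)-\delta_\varepsilon\lambda_i\ge-\varepsilon=\psi(\lambda_i)-\varepsilon$, by \eqref{eq:delta} and $\lambda_i\le\lambda_1$. Therefore
\begin{equation}\label{eq:lower}
J(d^\varepsilon)\ge\Phi-B_x\varepsilon ,
\end{equation}
and the choice $\theta=-1$ in \eqref{eq:GMI} proves the second assertion.

Finally, keep $(\bg^\varepsilon,\bff^\varepsilon)$ on the event $\Omega_k=\{\|\bg^\varepsilon\|_2+\|\bff^\varepsilon\|_F\le k\}$ and set both functions to zero elsewhere. The new pair is bounded, hence admissible. By \eqref{eq:lower} and $J(0)=0$, its GMI is at least $B_x^{-1}\EE[\Phi\,\mathbb{I}_{\Omega_k}]-\varepsilon$, which tends to $\Iopt-\varepsilon$ as $k\to\infty$ by monotone convergence. Since $\varepsilon$ is arbitrary, the first assertion follows.
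\end{proof}

\begin{remark}[Why no basis optimization is needed]
The comparison law in \eqref{eq:jensen} depends on the posterior but not on $(\bg,\bff)$, so the singular vectors of $\bff$ never enter. The proof also identifies the optimum as an average relative entropy:
\[
\Iopt=\frac1{B_x}\,\EE_{\bY,\bV}\Big[D\Big(\CN\big(\bmu,\bW\diag(\min\{\lambda_i,P\})\bW^H\big)\,\Big\|\,\CN(\bm{0},P\bI_{B_x})\Big)\Big].
\]
Every choice $0<\kappa_i\le\lambda_i$ would give a valid upper bound. Clipping at $P$ gives the best one, because $\log(P/\kappa)-1+\kappa/P$ decreases up to $\kappa=P$ and increases afterwards.
\end{remark}

\begin{remark}[No truncation]
Suppose that $\bm{0}\prec\bSig\prec P\bI_{B_x}$ almost surely. Then \eqref{eq:pair} does not depend on $\varepsilon$, so it attains $\Iopt$. Since $\EE[\Tr\bSig+\|\bmu\|_2^2]=B_xP$, \eqref{eq:Iopt} becomes $B_x^{-1}\EE[\log(P^{B_x}/\det\bSig)]$. This is \cite[Theorem~2]{liu2026}, and for $B_x=1$ it is \cite[Theorem~1]{wang2022}.
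\end{remark}

\subsection{Case Study}
The following example shows why the theorem treats admissibility separately. Consider the phase noise channel of \cite{liu2026} with $B_x=1$ and no state information:
\[
Y=e^{\mathrm{i}\phi}X+N,\qquad \phi\sim\mathcal{N}(0,c^2),\qquad N\sim\CN(0,\sigma^2),
\]
where $X,\phi,N$ are independent and $c,\sigma>0$. Put $\rho=P/(P+\sigma^2)$. Given $\phi$, the output has law $\CN(0,P+\sigma^2)$, so $Y$ is independent of $\phi$. Given $(y,\phi)$, the input has law $\CN(\rho e^{-\mathrm{i}\phi}y,P(1-\rho))$. Hence
\[
\mu=\rho e^{-c^2/2}y,\qquad \lambda_1=P(1-\rho)+\rho^2(1-e^{-c^2})|y|^2 ,
\]
and Assumption~\ref{ass:pd} holds. We have $\lambda_1<P$ exactly when $|y|^2<t_0:=P/(\rho(1-e^{-c^2}))$, and in that range
\[
|g^\varepsilon(y)|^2\ge\frac{|\mu|^2}{P-\lambda_1}=\frac{|y|^2}{(e^{c^2}-1)(t_0-|y|^2)} .
\]
As $|Y|^2$ is exponentially distributed, $\EE|g^\varepsilon(Y)|^2=\infty$ for every $\varepsilon>0$.

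Thus \eqref{eq:pair} need not be admissible, and the two terms of \eqref{eq:J} must in general be combined before averaging, as they are in \eqref{eq:GMI}. The divergence comes from the codeword-independent constant in \eqref{eq:square}, and it does not affect the operational meaning of the theorem.

\begin{proposition}\label{prop:coding}
Under the hypotheses of Theorem~\ref{thm:main}, let $0<R<\Iopt-\varepsilon$. With the pair \eqref{eq:pair}, the error probability of \eqref{eq:rule}, averaged over messages and codebooks, tends to zero as $L\to\infty$.
\end{proposition}
\begin{proof}
See the appendix.
\end{proof}

\section{Conclusion and further work}\label{sec:conclusion}
For Gaussian codebooks and a positive definite posterior covariance, both halves of the optimal Vec-GNNDR theorem follow from the mean of one Gaussian log-likelihood ratio. Evaluated under the clipped Gaussian law, this mean bounds every metric. Evaluated under the true posterior, with the truncated eigenvalues, it shows that the metric of \cite{liu2026} nearly meets the bound.

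The argument for the upper bound is valid for scaling matrices with any number of rows. With fewer than $B_x$ rows the bound need not be tight, and finding the optimum in that setting, a question raised in \cite{liu2026}, is not attempted here.

\appendices
\section{Proof for Proposition~\ref{prop:coding}}
We use the standard threshold argument. Let $\iota(\bx;\by,\bv)$ denote the log-likelihood ratio \eqref{eq:llr} with $\kappa_i=[\lambda_i]_\varepsilon$. By \eqref{eq:square}, the decoder maximizes
\[
S(m)=\sum_{l=1}^L\iota(\bx_l(m);\by_l,\bv_l).
\]

We first check that $\iota(\bX;\bY,\bV)$ has an integrable negative part. Since $\kappa_i<P$, \eqref{eq:llr} bounds this negative part by $\sum_i|z_i-a_i|^2/\kappa_i$, whose conditional mean is $\sum_i\lambda_i/\kappa_i$. Let $\bar\delta$ be the positive root of $\log(1+P\delta)-P\delta=-\varepsilon$. Whenever $\lambda_1\ge P$, \eqref{eq:delta} gives $\log(1+P\delta_\varepsilon)-P\delta_\varepsilon\ge-\varepsilon$, so $\delta_\varepsilon\le\bar\delta$. In all cases, therefore,
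\[
\lambda_i/\kappa_i\le1+(P^{-1}+\bar\delta)\lambda_i ,
\]
and the right side is integrable because $\EE\Tr\bSig\le B_xP$.

The mean of $\iota$ thus exists, possibly equal to $+\infty$, and \eqref{eq:lower} gives
\[
\EE\,\iota(\bX;\bY,\bV)=\EE_{\bY,\bV}[J(d^\varepsilon)]\ge B_x(\Iopt-\varepsilon)>B_xR .
\]
Choose a real number $t$ strictly between $B_xR$ and this mean, and assume by symmetry that message $1$ is sent. The law of large numbers gives $\Pr\{S(1)\le Lt\}\to0$. For $m\ne1$, the codeword is independent of the observations, and $\int p\,e^{\iota}\,\mathrm{d}\bx=\int q\,\mathrm{d}\bx=1$ in each block. Hence $\EE\,e^{S(m)}=1$, and Markov's inequality yields $\Pr\{S(m)>Lt\}\le e^{-Lt}$. There are at most $e^{LB_xR}$ such messages, so the error probability is at most
\[
\Pr\{S(1)\le Lt\}+e^{-L(t-B_xR)},
\]
which tends to zero. \hfill$\square$

\end{document}
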